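# AUDITING BEST-OF-k SELECTION WITH FEW CORRECT ANSWERS: MINIMAX COST OF CHECKS AND ANSWER KEYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A best-of-$k$ quality curve gives the accuracy of the top-scored response among $k$ candidates, for every $k$ up to the pool size $L$. With unrestricted outcomes, estimating this curve to uniform error $\varepsilon$ at confidence $1-\delta$ is known to cost $\Theta(\varepsilon^{-2}J\log(J/\delta))$ labels, where $J=1+\lfloor\log_2L\rfloor$. We determine how far the cost falls when responses with the same final answer share a binary label and each input has at most $s$ distinct correct answers. For known $s\le J$, small $\varepsilon$ and $\delta$, and sufficiently many inputs, the minimax expected number of yes/no checks is
$$\Theta\big(s\,\varepsilon^{-2}\log(J/\delta)+\varepsilon^{-1}J\log(s/(\varepsilon\delta))\big).$$
Two rounds of checks attain this rate, and the lower bound permits full adaptivity. One round costs $\Theta(\varepsilon^{-2}J\log(s/\delta))$. For $s=1$ we also find the leading constant, in the limit $\varepsilon\to0$ followed by $L\to\infty$, with many more than $\varepsilon^{-2}$ inputs. The cost is $(1-\delta)\varepsilon^{-2}\log\log L$ checks, or half as many answer keys, each of which labels an entire pool. In this limit, two yes/no checks are worth one answer key.

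## 1 INTRODUCTION

In best-of-$k$ selection, a judge scores $k$ responses and the top-scored one is returned. Since the judge makes mistakes, accuracy can rise or fall with $k$. An *audit* buys trusted labels to estimate accuracy at all budgets $k\le L$. Anonymous (2026) proved that the minimax cost of an audit has order $\varepsilon^{-2}\log L\,[\log\log L+\log(1/\delta)]$, and that a fixed allocation of labels is as good as any adaptive one, up to constants.

That lower bound hides independent information at about $\log L$ scales of the ranking. Many tasks have structure that this construction ignores. Responses to a mathematics problem end in a final answer, and responses with the same answer have the same label. Moreover, few distinct answers can be correct, often only one. Anonymous (2026, Appendix D) reuse the outcomes of duplicate answers when preparing their data, but their audits see only ranks.

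With this structure, there are two natural things to buy. A *check* tells whether one proposed answer is correct. An *answer key* identifies the correct answers to an input, and so labels its whole pool. A key may require solving the problem, whereas a check requires only verification. Recovering a single key can take $L$ checks. We ask: *When few answers are correct, how many checks does the entire quality curve require, and how many checks is a key worth?*

### 1.1 CONTRIBUTIONS

**Minimax label complexity.** Suppose each input has at most $s$ correct answers, with $s$ known. For $\varepsilon\le1/32$, $\delta\le1/16$, and sufficiently large corpora, we determine the minimax number of checks up to universal constants (Theorem 2). For $s=1$, fixed $\delta$, and large $L$, the unrestricted cost $\varepsilon^{-2}\log L\log\log L$ becomes
$$\varepsilon^{-2}\log\log L+\varepsilon^{-1}\log(1/\varepsilon)\log L .$$
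Neither term can be improved. The unrestricted rate returns when $s$ reaches order $\log L$.

**The value of adaptivity.** Under the same conditions, we determine the order of the cost for every number of labeling rounds. One round must pay $\varepsilon^{-2}\log L$, even for $s=1$. Two rounds attain the fully adaptive rate. We also obtain the minimax rate when opening an input has its own price (Corollary 3).

**Two checks per key.** For $s=1$ and large corpora, we find the leading constants for checks and for keys as $\varepsilon\to0$ and then $L\to\infty$. Their ratio is two (Theorem 7). The optimal audit searches within a pool and stops at its correct answer. An audit limited to one check per pool has a ratio of at least four.

### 1.2 RELATED WORK

**Audits of quality curves.** We use the finite-corpus model of Anonymous (2026), with answer equality made visible, and we borrow their device of separated rank blocks. Fitas (2026) gives a minimax law for candidates and labels when score percentiles are known. For fresh inputs, Sarkar & Baichoo (2026) show that order $\varepsilon^{-2}\log(J/\delta)$ inputs and $\varepsilon^{-2}J\log(J/\delta)$ labels are necessary and jointly sufficient. The order of our bound for keys is the counterpart of their bound for inputs. They also prove variance-dependent bounds and a lower bound of order $\varepsilon^{-1}J\log(1/\delta)$, whose rare-event idea underlies our second term. They charge per response. Liu et al. (2027) find the minimax variance of unbiased rank-only audits, which grows as $\log L$ even with adaptivity. They name candidate content and multiple labels per input as open directions.

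**Sparse bandit feedback.** Erez et al. (2024) showed that, in bandit classification with one correct label, the number of labels disappears from the leading term of the sample complexity. For $s$-sparse rewards, action set $\mathcal A$, and policy class $\Pi$, Erez et al. (2026) obtain $\widetilde O((s/\varepsilon^2+|\mathcal A|/\varepsilon)\log(|\Pi|/\delta))$. The idea of learning a low-variance proposal from sparse rewards comes from this line of work, and Algorithm 1 adapts their multiplicative-weights pilot. Their bounds leave logarithmic factors open, whereas all dependence on $L$ in our problem is logarithmic. Their protocol also allows one action per context, which by Theorem 7 cannot attain the optimal constant here.

## 2 ANSWERS, CHECKS, AND AUDIT OBJECTIVES

### 2.1 Pools, answers, and selected-response quality

A corpus has $M$ pools, each with responses ranked from $1$ (lowest score) to $L\ge2$ (highest). The top-ranked member of a uniform $k$-subset has rank $r$ with probability
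$$a_{kr}=\binom{r-1}{k-1}\Big/\binom Lk .$$

The ranks of each pool are partitioned into *answers*. The partitions are arbitrary, may differ between pools, and are known to the audit. An answer $x=(i,c)$ consists of a pool $i$ and a class $c$ of its partition. It has an unknown label $y_x\in\{0,1\}$, shared by all its responses. The corpus is *$s$-sparse* if every pool has at most $s$ correct answers. A pool may have none, and a correct answer may contain any number of responses.

Let $\mu_r$ be the fraction of pools whose rank-$r$ response is correct. The quality curve is
$$\theta_k=\sum_ra_{kr}\mu_r=\sum_xw_k(x)y_x,\qquad w_k(i,c)=\frac1M\sum_{r\in c}a_{kr}.\tag{1}$$
Each $w_k$ is a probability distribution on answers, and $w_k\le1/M$. Throughout,
$$J=1+\lfloor\log_2L\rfloor,\qquad \bar s=\min\{s,J\}.$$

### 2.2 Query access and minimax label cost

A check reveals one label $y_x$. A key reveals all labels in one pool. An audit may randomize, choose queries adaptively, and decide when to stop. In an *$r$-round* audit, checks are submitted in $r$ batches, each chosen before any of its replies is seen.

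**Definition 1 (Minimax costs).** An audit is $(\varepsilon,\delta)$-accurate if $\mathbb P\{\|\widehat\theta-\theta\|_\infty\le\varepsilon\}\ge1-\delta$ on every $s$-sparse corpus of $M$ pools of size $L$. Let $m_s^*$ be the infimum, over accurate audits, of the worst-case expected number of checks. Define $m_s^{(r)}$ in the same way for $r$-round audits, and $m_s^{\rm key}$ for audits that buy keys.

## 3 ANSWER ALLOCATION AND MINIMAX GUARANTEES

### 3.1 Learned allocation and shared estimation

For $j=0,\dots,J-1$, scale $j$ consists of the budgets $K_j=\{k\le L:2^j\le k<2^{j+1}\}$. We represent it by
$$v_j=w_{k_j},\qquad k_j=\max\{1,2^{j-1}\},$$
and write $\bar v=J^{-1}\sum_jv_j$. The relevant measure of difficulty is the envelope mass of the *correct* answers:
$$S=\sum_xy_x\max_jv_j(x)\le\bar s.\tag{2}$$
Here $S\le s$ because $v_j\le1/M$, and $S\le J$ because each $v_j$ sums to one.

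Given a proposal $q$, draw $X_1,\dots,X_N$ independently from $q$, check them, and return
$$\widehat\theta_k=\frac1N\sum_{t=1}^N y_{X_t}\frac{\kappa_j(X_t)\,w_k(X_t)}{q(X_t)},\qquad k\in K_j.\tag{3}$$
The truncation factors $\kappa_j(x)\in[0,1]$ equal one unless stated otherwise. Algorithm 1 learns $q$ from a first batch.

**Algorithm 1** Two-round audit

1. Check $n=\lceil\varepsilon^{-1}J\log(2J/\delta)\rceil$ independent draws $x_1,\dots,x_n$ from $\bar v$.
2. Start with $p_{1j}=1/J$. For $t=1,\dots,n$, compute
$$q_t=\frac12\Big(\bar v+\sum_jp_{tj}v_j\Big),\qquad g_{tj}=\frac{y_{x_t}v_j(x_t)^2}{2J^2q_t(x_t)\bar v(x_t)},\qquad p_{t+1,j}\propto p_{tj}(1+g_{tj}).$$
3. Return (3), using a second batch from $q=n^{-1}\sum_tq_t$ of size $N=\lceil576(4\bar s+8J\varepsilon)\varepsilon^{-2}\log(8J/\delta)\rceil$.

### 3.2 Minimax label complexity

**Theorem 2 (Minimax label complexity).** *Let $L\ge2$ and $s\ge1$ be integers, $0<\varepsilon\le1/32$, $0<\delta\le1/16$, and $M\ge\varepsilon^{-2}\log(2J/\delta)$. Up to universal constants,*
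$$m_s^*\asymp m_s^{(2)}\asymp\frac{\bar s}{\varepsilon^2}\log\frac J\delta+\frac J\varepsilon\log\frac{\bar s}{\varepsilon\delta},\tag{4}$$
$$m_s^{(1)}\asymp\frac J{\varepsilon^2}\log\frac{\bar s}\delta,\qquad m_s^{\rm key}\asymp\frac1{\varepsilon^2}\log\frac J\delta.\tag{5}$$
*The upper bounds hold for every $M$.*

When $s\ge J$, both rates for checks reduce to $\varepsilon^{-2}J\log(J/\delta)$. Thus visible duplicates alone do not improve the worst case. The saving requires few correct answers.

**Corollary 3 (Input-opening costs).** *Under the conditions of Theorem 2, charge one per check and $\alpha\ge0$ per pool in which a check is made. The minimax expected total charge is $\Theta(m_s^*+\alpha\varepsilon^{-2}\log(J/\delta))$.*

Anonymous (2026, Appendix E.4) study this cost model empirically.

### 3.3 Uniform upper bound

All our upper bounds for checks in Theorem 2 use the following estimate.

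**Lemma 4 (Shared estimation).** *Suppose $\kappa_jv_j\le Dq$ for every $j$, and put*
$$V_j(q)=\sum_{x:q(x)>0}y_x\frac{\kappa_j(x)^2v_j(x)^2}{q(x)}.$$
*Let $V\ge\max\{D\varepsilon,\max_jV_j(q)\}$ and $\Gamma\ge\max\{1,\sum_jV_j(q)/V\}$. If $N\ge576V\varepsilon^{-2}\log(8\Gamma/\delta)$, then (3) satisfies*
$$\mathbb P\{\|\widehat\theta-\mathbb E\widehat\theta\|_\infty>\varepsilon/2\}\le\delta/2.$$

**Average over scales.** For any mixture $q=\sum_jp_jv_j$, the inequality $v_j^2\le v_j\max_lv_l$ gives
$$\sum_jp_jV_j(q)\le S.\tag{6}$$
Under the uniform mixture, only about $S$ scales can therefore have variance of order $J$. This replaces $\log J$ by $\log\bar s$ in one round.

**Equalize the variances.** Algorithm 1 moves weight toward scales with large variance, until every $V_j(q)$ is $O(\bar s+J\varepsilon)$. This attains (4) when $J\le(\bar s/(\varepsilon\delta))^8$. For larger $J$, a different first round finds a small set of scales that covers almost all the correct mass of every scale. Appendix A.3 treats both cases.

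### 3.4 Adaptive lower bound

The lower bounds use three families of random corpora and one Fano-type inequality. A *transcript* records the public information, the audit's randomness, and its queries and replies.

**Lemma 5 (Neighboring instances).** *Let $(P_z)$ be a finite family of transcript laws. Suppose a decoder satisfies $P_z\{\widehat z=z\}\ge1-2\delta$ for every $z$, where $\delta\le1/16$. Let $(Z,Z')$ be a random pair with $Z\ne Z'$ and $\mathbb P\{Z=z\mid Z'\}\le1/G$ for every $z$, where $G\ge1$. Then*
$$\mathbb E\,\mathrm{KL}(P_Z\|P_{Z'})\ge\tfrac18\log(G/\delta).$$

*Proof.* Draw $(Z,Z')$, and then draw a transcript from either $P_Z$ or $P_{Z'}$. The event $\{\widehat z=Z\}$ has probability at least $1/2$ in the first experiment. In the second, its probability is
$$\mathbb E\sum_{z\ne Z'}\mathbb P\{Z=z\mid Z'\}\,P_{Z'}\{\widehat z=z\}\le2\delta/G.$$
By data processing, the divergence is at least $\frac12\log(G/(2\delta))-\log2=\frac12\log(G/(8\delta))$. Since $G/\delta\ge16$, the claim follows. □

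The first family gives each pool random pairs of competing answers, with correctness slightly biased along hidden scales. It forces the first term of (4). The second hides many scales that are each correct with probability of order $\varepsilon$, and forces the second term. The third hides about $\bar s$ scales that are correct half the time, which a single batch cannot target. Appendix A.4 gives the constructions.

## 4 AUDITING WITH A UNIQUE CORRECT ANSWER

### 4.1 Ordered checking

Let $s=1$. Call two pools of the same *type* if they have the same partition. Within a type, let $\pi_c$ be the fraction of pools in which answer $c$ is correct.

Estimating $\pi_c$ with variance $1/N$ takes $N\pi_c(1-\pi_c)$ labels. Some of these are free, because finding the correct answer labels the rest of its pool. We check likely answers first, as in the classical guessing problem (Massey, 1994).

**Algorithm 2** Ordered checking, with parameters $N$ and $\eta$

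For each type, with known frequency $f>0$ in the corpus:

1. Fully label $\lceil1/\varepsilon\rceil$ independent uniform pools of this type. Order the answers so that their empirical frequencies of correctness satisfy $\widetilde\pi_1\ge\widetilde\pi_2\ge\cdots$.
2. Set $n_c=\lceil Nf(\widetilde\pi_c(1-\widetilde\pi_c)+\eta/L)\rceil$, and draw $n_1$ further independent uniform pools of this type.
3. In the $i$th pool, check the answers with $n_c\ge i$ in order. Stop if one is correct.
4. Let $\widehat\pi_c$ be the mean label of $c$ in the first $n_c$ pools.

Estimate $\mu_r$ by summing $f\widehat\pi_c$ over types, where $c$ is the answer containing $r$. Return $\widehat\theta_k=\sum_ra_{kr}\widehat\mu_r$.

**Lemma 6 (Cost of ordered checking).** *If $\pi_1\ge\pi_2\ge\cdots\ge0$ and $\sum_c\pi_c\le1$, then $\pi_c(1-\pi_c)$ is nonincreasing in $c$, and*
$$\sum_c\pi_c(1-\pi_c)\Big(1-\sum_{b<c}\pi_b\Big)\le\frac12.\tag{7}$$

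*Proof.* For $b<c$, the difference of the two variances is $(\pi_b-\pi_c)(1-\pi_b-\pi_c)\ge0$.

Put $\rho=\sum_c\pi_c$, which we may assume positive, and let $Q=\sum_c\pi_c^2$ and $\sigma_c=1-\sum_{b<c}\pi_b$. Expanding $\rho^2$ gives
$$\frac\rho2\le\sum_c\pi_c\sigma_c=\rho-\frac{\rho^2}2+\frac Q2\le\frac12+\frac Q2 .$$
Both $\pi_c$ and $\sigma_c$ are nonincreasing. Chebyshev's sum inequality with weights $\pi_c/\rho$ therefore gives
$$\sum_c\pi_c^2\sigma_c\ge\frac Q\rho\sum_c\pi_c\sigma_c\ge\frac Q2 .$$
Subtracting proves (7). □

To leading order, $n$ checks thus estimate every rank mean with variance at most $1/(2n)$, however many answers there are. The corresponding bound for $n$ keys is $1/(4n)$.

### 4.2 Exact minimax constants

**Theorem 7 (Two checks per key).** *Fix $\delta\in(0,1)$, and let the number of pools satisfy $M\varepsilon^2\to\infty$ as $\varepsilon\to0$. Then*
$$\lim_{L\to\infty}\lim_{\varepsilon\to0}\frac{\varepsilon^2m_1^*}{\log\log L}=1-\delta,\qquad\lim_{L\to\infty}\lim_{\varepsilon\to0}\frac{\varepsilon^2m_1^{\rm key}}{\log\log L}=\frac{1-\delta}2.\tag{8}$$
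*Each inner limit stands for either $\liminf$ or $\limsup$, and both choices give the stated value. For audits limited to one check per pool, the corresponding lower limit is at least $2(1-\delta)$.*

The factor $1-\delta$ appears because cost is measured in expectation: an audit may give up at the start with probability nearly $\delta$. It cancels in the ratio.

For the lower bound, the correct answer is nearly uniform among $d\asymp\log L$ rank blocks. Almost all the information comes from checks that find it. However the audit moves between pools, it spends at least about $d/2$ checks per discovery. Appendix B turns this into a bound for arbitrary estimators and stopping rules.

## 5 DISCUSSION AND CONCLUSION

On large corpora, the factor $\log L$ in the leading term of the audit cost can be replaced by the number of correct answers per input, whenever that number is smaller. This requires a second round of labeling. With a unique correct answer, and in the limit of Theorem 7, checks are the cheaper way to audit in the worst case whenever a key costs more than two checks.

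**Limitations and future work.** We assume exact binary labels, free access to the answer partitions, and a known bound $s$. We do not charge for generation or scoring, and we report no experiments. The pilot of Algorithm 2 treats each partition separately, so its cost is negligible only when $\varepsilon$ is very small relative to $L$. Algorithm 1 has no such restriction, but its constants are not optimized. We do not determine the leading constant for $s\ge2$ or the minimax cost on small corpora.

## A PROOFS OF THE MINIMAX RATES

### A.1 Auxiliary results on the selection weights

Put $\phi_r(k)=La_{kr}/k$. List the ranks other than $r$ in uniformly random order. Then $\phi_r(k)$ is the probability that the first $k-1$ are all below $r$. It is nonincreasing in $k$, so
$$a_{kr}\le(k/l)\,a_{lr}\qquad(l\le k).\tag{A.1}$$
In particular, $w_k\le4v_j$ for $k\in K_j$.

**Lemma A.1 (One scale).** *For each $j$ there is a finitely supported distribution $\beta_j$ on functions $f$ with $|f|\le v_j$ such that every linear functional $\mathcal E$ satisfies*
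$$\max_{k\in K_j}|\mathcal E(w_k)|\le6\,\mathbb E_{f\sim\beta_j}|\mathcal E(f)|.$$

*Proof.* The difference $\phi_r(k)-\phi_r(k+1)$ is the probability that the first $k-1$ listed ranks are below $r$ and the next is above it. By exchangeability, it is nonincreasing in $k$. If $k,k+1\in K_j$, then $k-k_j\ge k/2$, so summing these differences from $k_j$ to $k$ gives
$$k\,[\phi_r(k)-\phi_r(k+1)]\le2\phi_r(k_j).$$
Since $L(a_{k+1,r}-a_{kr})=\phi_r(k+1)-k[\phi_r(k)-\phi_r(k+1)]$, it follows that
$$|w_{k+1}-w_k|\le2v_j/k_j=4\cdot2^{-j}v_j .$$
Also $w_{2^j}\le2v_j$. Let $\beta_j$ give mass $1/3$ to $w_{2^j}/2$, mass $\frac23 2^{-j}$ to each function $2^{j-2}(w_{k+1}-w_k)$, and the remaining mass to zero. The claim follows by telescoping. □

**Lemma A.2 (From rank errors to curve error).** *Suppose $e_1,\dots,e_L$, with any dependence, satisfy $\mathbb E\exp(\lambda e_r)\le\exp(\lambda^2\nu/2)$ for $|\lambda|\le\varepsilon/\nu$. For $\eta>0$ and $J_\eta=1+\lfloor\log_{1+\eta}L\rfloor$,*
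$$\mathbb P\Big\{\max_k\Big|\sum_ra_{kr}e_r\Big|>\varepsilon\Big\}\le2J_\eta\exp\Big(-\frac{\varepsilon^2}{2(1+\eta)^2\nu}\Big).$$

*Proof.* Group the budgets by $\lfloor\log_{1+\eta}k\rfloor$. In a group with smallest member $l$, (A.1) bounds every error by $(1+\eta)\sum_ra_{lr}|e_r|$. For $\lambda=\varepsilon/((1+\eta)\nu)$, Jensen's inequality gives
$$\mathbb E\exp\Big(\lambda\sum_ra_{lr}|e_r|\Big)\le2\exp(\lambda^2\nu/2).$$
Apply Markov's inequality and sum over groups. □

### A.2 Proof of Lemma 4

Put $u=\varepsilon/12$ and $\lambda=Nu/(2V)$, so that $\lambda D/N\le1$. Let $\mathcal E_j(f)$ be the centered sample mean of $W=y_X\kappa_j(X)f(X)/q(X)$. If $|f|\le v_j$, then $|W|\le D$ and $\mathbb EW^2\le V_j(q)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\mathbb E\cosh(\lambda\mathcal E_j(f))\le\exp(\lambda^2V_j(q)/N).$$
Let $Z_j=\max_{k\in K_j}|\widehat\theta_k-\mathbb E\widehat\theta_k|$. Lemma A.1, Jensen's inequality, and convexity of the exponential yield
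$$\mathbb E[\cosh(\lambda Z_j/6)-1]\le e^{\lambda^2V_j(q)/N}-1\le\frac{V_j(q)}V\,e^{Nu^2/(4V)}.$$
Since $\lambda u=Nu^2/(2V)\ge2$, we have $\cosh(\lambda u)-1\ge e^{\lambda u}/4$. Markov's inequality and a sum over $j$ give
$$\mathbb P\{\max_jZ_j>\varepsilon/2\}\le4\Gamma e^{-Nu^2/(4V)}\le\delta/2.\qquad\square$$

### A.3 Details of the upper bounds

Write $A=\bar s/(\varepsilon\delta)$.

**1. One round.** Take $q=\bar v$. Then $v_j\le Jq$ and $V_j(q)\le J$, while (6) gives $\sum_jV_j(q)\le J\bar s$. The estimator is unbiased. Lemma 4 with $D=V=J$ and $\Gamma=\bar s$ proves the bound on $m_s^{(1)}$.

**2. Two rounds when $J\le A^8$.** In Algorithm 1, $v_j\le J\bar v\le2Jq_t$, so $0\le g_{tj}\le1$. Let $\mathbb E_t$ condition on $x_1,\dots,x_{t-1}$. The argument for (6) gives
$$\mathbb E_tg_{tj}=\frac{V_j(q_t)}{2J^2},\qquad\sum_jp_{tj}V_j(q_t)\le2S.$$
Put $W_j=\prod_t(1+g_{tj})$ and $G_j=\sum_tV_j(q_t)/(8J^2)$. The update rule implies $\sum_jW_j=J\prod_t(1+\sum_jp_{tj}g_{tj})$, and hence
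$$\mathbb E\sum_jW_j\le Je^{nS/J^2}.$$
Since $(1+g)^{-1}\le1-g/2$ on $[0,1]$, successive conditioning also gives $\mathbb E[W_j^{-1}e^{2G_j}]\le1$. By Cauchy–Schwarz,
$$\mathbb E\sum_je^{G_j}\le Je^{nS/(2J^2)}.$$
Apply Markov's inequality and convexity of $V_j$. With probability at least $1-\delta/2$, every $j$ satisfies
$$V_j(q)\le\frac1n\sum_tV_j(q_t)\le4S+\frac{8J^2\log(2J/\delta)}n\le4\bar s+8J\varepsilon.$$
Conditional on such a pilot, Lemma 4 applies with $D=2J$, $V=4\bar s+8J\varepsilon$, and $\Gamma=J$. The audit is therefore accurate. Its cost is $O((\bar s\varepsilon^{-2}+J\varepsilon^{-1})\log(J/\delta))$. This is within (4), because $\log(J/\delta)\le9\log A$.

**3. Two rounds when $J>A^8$.** In the first round, check $n=\lceil8\varepsilon^{-1}\log(32A)\rceil$ independent draws from each $v_j$. Then process the scales in order, maintaining a set $H$, initially empty. Write $b_H=\max_{h\in H}v_h$, with $b_\emptyset=0$. At scale $j$, mark each of its draws $x$ independently with probability $y_x(1-b_H(x)/v_j(x))_+$. Add $j$ to $H$ if any draw is marked.

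Conditional on the earlier scales, $j$ is added with probability
$$p_j=1-(1-\gamma_j)^n,\qquad\gamma_j=\sum_xy_x(v_j(x)-b_H(x))_+ ,$$
where $H$ is the current set. Adding $j$ increases $\sum_xy_xb_H(x)$ by $\gamma_j$. That sum never exceeds $\bar s$, so
$$\mathbb E\sum_jp_j\gamma_j\le\bar s.\tag{A.2}$$

This has two consequences. First, $p_j\le n\gamma_j$ and Cauchy–Schwarz show that the final set satisfies $\mathbb E|H|\le(Jn\bar s)^{1/2}$. Second, if $\gamma_j>\varepsilon/8$, then $p_j\ge1/2$ and
$$1-p_j\le\frac1{32A}\le\frac{p_j\gamma_j}{2A\varepsilon}.$$
By (A.2), the probability of omitting any such scale is at most $\bar s/(2A\varepsilon)=\delta/2$. Outside this event, the final $H$ satisfies
$$\sum_xy_x(v_j(x)-b_H(x))_+\le\varepsilon/8\qquad\text{for every }j.\tag{A.3}$$

If $H$ is empty, return zero, which is accurate under (A.3). Otherwise use (3) with
$$q=|H|^{-1}\sum_{h\in H}v_h,\qquad\kappa_j=\min\{1,b_H/v_j\},$$
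setting $\kappa_j=1$ where $v_j=0$. Since $w_k\le4v_j$, (A.3) bounds the bias by $\varepsilon/2$. Since $\kappa_jv_j\le|H|q$, Lemma 4 applies with $D=V=|H|$ and $\Gamma=J$.

The first round costs $Jn=O(\varepsilon^{-1}J\log A)$. Using $n=O(A^2)$, the second has expected cost
$$O\big((Jn\bar s)^{1/2}\varepsilon^{-2}\log(J/\delta)\big)=O(J^{1/2}A^{7/2}\log J)=O(J).$$
This completes the upper bound in (4).

**4. Keys.** Buy keys for $n$ independent uniform pools and average their curves. Hoeffding's lemma gives the hypothesis of Lemma A.2 with $\nu=1/(4n)$. The failure probability is at most
$$2J_\eta\exp\big(-2n\varepsilon^2/(1+\eta)^2\big).\tag{A.4}$$
Taking $\eta=1$ proves the upper bound on $m_s^{\rm key}$.

### A.4 Details of the lower bounds

#### A.4.1 Reduction to block probabilities

For an integer $R\ge8$, put $d=1+\lfloor\log_{R^2}L\rfloor$ and define disjoint blocks
$$\mathcal B_j=\{r\in[L]:LR^{-2j-1}<L-r+1\le LR^{-2j+1}\},\qquad j=0,\dots,d-1.$$
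At budget $k$, the selected depth $L-r+1$ is at most $z$ with probability at most $kz/L$. Its mean is $(L+1)/(k+1)\le L/k$. By these facts and Markov's inequality, budget $R^{2j}$ selects from $\mathcal B_j$ with probability at least $1-2/R$.

In all our hard instances, each block lies within one answer of each pool. Any ranks outside the blocks form one incorrect answer. Let $\bar u_j$ be the fraction of pools in which block $j$ is correct. Then $(\theta_{R^{2j}})_j=\Psi\bar u$, where $\Psi$ is a known nonnegative matrix with row sums at most one and diagonal entries at least $1-2/R$. Consequently $\|\Psi z\|_\infty\ge(1-4/R)\|z\|_\infty$ for every $z$. Applying $\Psi^{-1}$ to an accurate audit's estimates gives $\widehat u$ with
$$\mathbb P\Big\{\|\widehat u-\bar u\|_\infty\le\frac\varepsilon{1-4/R}\Big\}\ge1-\delta.\tag{A.5}$$

We generate pools independently from one law, under which block $j$ is correct with probability $u_j$. Every realized corpus will be $s$-sparse. Thus the audit's worst-case expected cost $T$ also bounds its expected cost on the random corpus. We discard repeated queries, so transcripts have bounded length.

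For the rest of this appendix, take $R=8$, so that $J/6\le d\le J$. By Hoeffding's inequality and the assumption on $M$, we have $\|\bar u-u\|_\infty\le\varepsilon$ with probability at least $1-\delta$. Hence the audit identifies $u$ with probability at least $1-2\delta$ within any family whose members are more than $6\varepsilon$ apart. Put
$$s'=\min\{s,d\}\in[\bar s/6,\bar s],\qquad\Delta=7\varepsilon\le\tfrac14.$$
Two Bernoulli laws with means in $[\frac12-\Delta,\frac12+\Delta]$ have divergence at most $22\Delta^2$.

#### A.4.2 Competing answers

Form $s'$ groups of $d'=\lfloor d/s'\rfloor$ blocks, and make unused blocks incorrect. In each pool, give the blocks independent uniform signs $\xi_j$, which we reveal to the audit. Within a group, blocks with the same sign form one answer.

The parameter $z$ specifies a block $j_g$ and a sign $b_g$ for each group $g$. Independently for each pool and group, draw a sign $Y_g$ with
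$$\mathbb P\{Y_g=\xi_{j_g}\mid\xi\}=\tfrac12+b_g\Delta.$$
The blocks of group $g$ with $\xi_j=Y_g$ are correct. Each pool has at most $s'$ correct answers. We have $u_{j_g}=\frac12+b_g\Delta$, and $u_j=\frac12$ for the other blocks in the group. Distinct parameters are therefore at least $\Delta>6\varepsilon$ apart.

Let $Z$ be uniform. Obtain $Z'$ by choosing a uniform group $g$ and replacing $(j_g,b_g)$ by a uniform different value. Lemma 5 applies with $G=s'(2d'-1)\ge d/2$. Checks in one group of one pool reveal only $Y_g$. By the chain rule, $\mathrm{KL}(P_Z\|P_{Z'})$ is at most $22\Delta^2$ times the expected number of checks in group $g$ under $P_Z$. Averaging over $g$ gives
$$\tfrac18\log(G/\delta)\le22\Delta^2T/s',\qquad\text{so}\qquad T\gtrsim\bar s\varepsilon^{-2}\log(J/\delta).\tag{A.6}$$
With one group in place of $s'$, a key also reveals only one sign. The same argument then proves the lower bound on $m_s^{\rm key}$.

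#### A.4.3 Rarely correct answers

Let each block be its own answer, and put
$$t=\min\{\lceil d/2\rceil,\lfloor s'/(2\Delta)\rfloor\}\ge1.$$
The parameter is a set $z$ of $t-1$ or $t$ blocks. Each pool makes $s'$ independent draws. A draw equals each $j\in z$ with probability $\Delta/s'$, and is otherwise empty. The blocks drawn are correct. Thus $u_j=0$ outside $z$, while for $j\in z$,
$$u_j\ge1-e^{-\Delta}\ge\Delta(1-\Delta/2)>6\varepsilon.$$

Suppose $z'=z\cup\{j\}$ with $j\notin z$. A draw under $z$ is empty with probability at least $1/2$. We can therefore obtain the corpus for $z'$ by changing each empty draw to $j$ independently, with a probability that is at most $2\Delta/s'$. No other label changes.

Run the audit on both corpora with the same randomness. Let $n_j$ count its checks of block $j$ in the run under $z$. Conditional on that corpus and run, the transcripts agree with probability at least $(1-2\Delta)^{n_j}$. Hence
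$$\frac{dP_z}{dP_{z'}}\le(1-2\Delta)^{-n_j},\qquad\mathrm{KL}(P_z\|P_{z'})\le4\Delta\,\mathbb E_zn_j.$$
Let $Z'$ be a uniform $t$-set, and delete a uniform element to obtain $Z$. Given $Z$, the deleted block is uniform among $d-t+1\ge d/2$ blocks. Lemma 5 with $G=t$ yields
$$\tfrac18\log(t/\delta)\le8\Delta T/d.$$

If $t=\lfloor s'/(2\Delta)\rfloor$, then $t\gtrsim\bar s/\varepsilon$, which proves the second term of (4). Otherwise $d\le s'/\Delta$, so $x=\bar s/(\varepsilon J)\ge1$. In this case
$$\frac J\varepsilon\log\frac{\bar s}{\varepsilon\delta}=\frac J\varepsilon\Big(\log x+\log\frac J\delta\Big)\le\frac{2\bar s}{\varepsilon^2}\log\frac J\delta,$$
and (A.6) already suffices. This completes the lower bound in (4).

#### A.4.4 One round

Again let each block be its own answer. The parameter $z\in\{-1,0,1\}^d$ has exactly $s'$ nonzero entries. Blocks with $z_j=0$ are always incorrect. The others are independently correct with probability $\frac12+z_j\Delta$. Distinct parameters are at least $\min\{2\Delta,\frac12-\Delta\}>6\varepsilon$ apart.

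Let $Z$ be uniform, and flip a uniform nonzero entry to obtain $Z'$. Then $G=s'$, and the flipped block is uniform among all $d$ blocks. For a one-round audit, the expected number of checks in each block does not depend on $z$. Lemma 5 gives
$$\tfrac18\log(s'/\delta)\le22\Delta^2T/d.$$
This proves the lower bound on $m_s^{(1)}$ and completes Theorem 2. □

### A.5 Proof of Corollary 3

Draw $O(\varepsilon^{-2}\log(J/\delta))$ pools uniformly with replacement. By (A.4), their curve is within $\varepsilon/2$ of $\theta$ with probability at least $1-\delta/2$. Run the two-round audit on this sample at accuracy $(\varepsilon/2,\delta/2)$. This proves the upper bound.

An audit that opens $U$ pools can be simulated with $U$ keys. Its worst-case expected charge is therefore at least $\max\{m_s^*,\alpha m_s^{\rm key}\}$. □

## B PROOF OF THE EXACT CONSTANTS

### B.1 Upper bounds

Fix $L$ and $0<\eta<\delta/2$. In this subsection, $o(\cdot)$ refers to $\varepsilon\to0$, uniformly over $1$-sparse corpora. Run Algorithm 2 with
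$$N=2(1+\eta)^3\varepsilon^{-2}\log(2J_\eta/\eta).$$

**1. The pilot.** The number of types is bounded in terms of $L$, so the pilot costs $o(\varepsilon^{-2})$. With probability $1-o(1)$, every type satisfies $\|\widetilde\pi-\pi\|_1\le\eta/L$. Call such a pilot good.

**2. The cost.** By Lemma 6, the quotas $n_c$ are nonincreasing. In each of the first $n_c$ pools, answer $c$ is checked exactly when no earlier answer is correct. Otherwise its label is known to be zero. Given a good pilot, (7) applied to $\widetilde\pi$ bounds the expected cost for a type by
$$\sum_cn_c\Big(1-\sum_{b<c}\pi_b\Big)\le L+Nf\big(\tfrac12+2\eta\big).$$
For any pilot, this cost is at most $L+Nf(1+\eta)$. The total expected cost is thus at most $(\frac12+2\eta+o(1))N$.

**3. The error.** Condition on a good pilot. Then $n_c\ge Nf\pi_c(1-\pi_c)$ and $n_c\ge Nf\eta/L$. A centered variable $Z$ with $|Z|\le1$ satisfies $\log\mathbb Ee^{uZ}\le u^2e^{|u|}\operatorname{Var}(Z)/2$. Since $\widehat\pi_c$ averages $n_c$ independent Bernoulli variables, for $|\lambda|\le\varepsilon N$ we obtain
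$$\log\mathbb Ee^{\lambda f(\widehat\pi_c-\pi_c)}\le\frac{\lambda^2f}{2N}\,e^{\varepsilon L/\eta}.$$
Types are sampled independently and their frequencies sum to one. For small $\varepsilon$, Lemma A.2 therefore applies to $e_r=\widehat\mu_r-\mu_r$ with $\nu=(1+\eta)/N$. The conditional failure probability is at most $\eta$, and the unconditional one is at most $2\eta$.

**4. The limit.** Skip the audit with probability $\delta-2\eta$, returning any curve. The resulting procedure is $(\varepsilon,\delta)$-accurate, so
$$\limsup_{\varepsilon\to0}\varepsilon^2m_1^*\le(1-\delta+2\eta)(1+4\eta)(1+\eta)^3\log(2J_\eta/\eta).$$
The same device and (A.4) give
$$\limsup_{\varepsilon\to0}\varepsilon^2m_1^{\rm key}\le\tfrac12(1-\delta+2\eta)(1+\eta)^2\log(2J_\eta/\eta).$$
Divide by $\log\log L$, let $L\to\infty$, and then let $\eta\to0$.

### B.2 A local information bound

Lemma 5 loses a constant because it separates instances by twice the estimation error. The next lemma uses a flat prior and shifts by the error only once, in a direction determined by the estimate.

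**Lemma B.1 (Local information bound).** *Fix $u^0\in\mathbb R^d$, $R>1$, $F>0$, and $\gamma\in(0,1)$. Put $p=1-\gamma-1/R$, and assume $dp\ge1$. Along a sequence $\Delta\to0$, consider adaptive experiments with parameter $u\in U_\Delta=u^0+[-R\Delta,R\Delta]^d$. Each experiment makes a bounded number $\tau$ of queries, with $\mathbb E_u\tau\le T=T(\Delta)$. Assume the following for every $u\in U_\Delta$.*

1. *Each reply is a bit with conditional mean $h(u)$. The past and the query determine $h$ from a fixed finite list of functions, each smooth near $u^0$ with $0<h(u^0)<1$. The transcript law depends on $u$ only through these means.*
2. *The accumulated informations $I_j=\sum_{\rm queries}(\partial_jh)^2/(h(1-h))$, evaluated at $u^0$, satisfy $\mathbb E_u\sum_jI_j\le dFT$.*
3. *An estimator satisfies $P_u\{\|\widehat u-u\|_\infty<\Delta\}\ge1-\gamma$.*

*Then $x=\liminf F\Delta^2T/2$ satisfies $x+2\sqrt{2x}\ge p\log(dp)$.*

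*Proof.* We may assume that $x$ is finite and pass to a subsequence attaining it. Draw $u$ uniformly from $U_\Delta$. Expectations below include this draw. For $b\in\{-1,1\}$, let $u^{jb}$ be $u$ with $b\Delta$ added to coordinate $j$.

**1. Turn successes into disjoint failures.** Split the success event in assumption 3 into $E_{j,+}(u)$, where $\widehat u_j\le u_j$, and $E_{j,-}(u)$, where $\widehat u_j>u_j$. Replace $E_{jb}(u)$ by the empty set if $u^{jb}\notin U_\Delta$. A coordinate lies within $\Delta$ of the boundary with probability $1/R$, so
$$P:=\sum_{j,b}\mathbb E\,P_u(E_{jb}(u))\ge dp.$$
On $E_{jb}(u)$, the estimate misses $u^{jb}$ by at least $\Delta$ in coordinate $j$, with sign $-b$, and misses no other coordinate by that much. For a fixed shifted parameter, these events are therefore disjoint over $(j,b)$. Translation invariance of Lebesgue measure gives
$$Q:=\sum_{j,b}\mathbb E\,P_{u^{jb}}(E_{jb}(u))\le1.$$
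Put $\Lambda_{jb}=\log(dP_u/dP_{u^{jb}})$. Then $\sum_{j,b}\mathbb E[e^{-\Lambda_{jb}}\mathbf 1_{E_{jb}}]=Q$, and Jensen's inequality yields
$$\sum_{j,b}\mathbb E[\Lambda_{jb}\mathbf 1_{E_{jb}}]\ge P\log(P/Q)\ge dp\log(dp).\tag{B.1}$$

**2. Expand the likelihood ratios.** Suppose a query contributes $\iota_j$ to $I_j$. By Taylor expansion, its increment of $\Lambda_{jb}$ has conditional mean $\Delta^2(\iota_j+o(1))/2$ and conditional variance at most $\Delta^2(\iota_j+o(1))$ under $P_u$. The remainders are uniform because the list of functions is finite. Hence
$$\Lambda_{jb}=\tfrac12\Delta^2I_j+o(\Delta^2)\tau+Z_{jb},\qquad\mathbb EZ_{jb}^2\le\Delta^2\mathbb EI_j+o(1),$$
where $Z_{jb}$ is a stopped martingale and we used $\Delta^2T=O(1)$.

The two events for a given $j$ are disjoint. By Cauchy–Schwarz and assumption 2, the left side of (B.1) is at most
$$\sum_j\Big(\tfrac12\Delta^2\mathbb EI_j+2\sqrt{\Delta^2\mathbb EI_j}\Big)+o(1)\le d\big(x+2\sqrt{2x}\big)+o(1).\qquad\square$$

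### B.3 Lower bounds

Fix an integer $R\ge8$ with $p=1-\delta-2/R>0$, and use the blocks of Appendix A.4.1. Take $L$ large enough that $dp\ge1$, and set
$$\Delta=\varepsilon\Big(\frac1{1-4/R}+\frac1R\Big).$$
Since $M\varepsilon^2\to\infty$, independently generated pools satisfy $\|\bar u-u\|_\infty<\varepsilon/R$ with probability tending to one, uniformly in $u$. By (A.5), assumption 3 of Lemma B.1 holds with $\gamma=\delta+1/R$ for small $\varepsilon$. Once the other assumptions are verified, the lemma gives
$$\liminf_{\varepsilon\to0}\Delta^2T\ge\frac2F\,(p-o_d(1))\log d,\tag{B.2}$$
where $o_d(1)\to0$ as $d\to\infty$. It remains to compute $F$ in each model.

**1. Keys.** In each pool, give the blocks independent, public, uniform signs $\xi_j$. Blocks with the same sign form one answer. Draw a sign $Y$ with
$$\mathbb P\{Y=1\mid\xi\}=\tfrac12+\sum_j\big(u_j-\tfrac12\big)\xi_j ,$$
and make the blocks with $\xi_j=Y$ correct. This law is well defined near $u^0=(\frac12,\dots,\frac12)$. Every pool has at most one correct answer, and block $j$ is correct with probability $u_j$. A key reveals only $Y$, and adds $4$ to each $I_j$. Thus $F=4$.

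**2. Checks.** Let each block be its own answer. In each pool, block $j$ is the only correct answer with probability $u_j$, and otherwise no answer is correct. Fix $\rho\in(0,1)$ and take $u^0_j=\rho/d$. Discard checks whose replies are already determined in this model.

Consider a check of block $l$ in a pool where a set $C$ of $i$ blocks has been rejected. Its conditional mean is
$$h(u)=\frac{u_l}{1-\sum_{j\in C}u_j}.$$
Put $\sigma_i=1-i\rho/d\ge1-\rho$. At $u^0$, we have $h=\rho/(d\sigma_i)$, $\partial_lh=1/\sigma_i$, and $\partial_jh=h/\sigma_i$ for $j\in C$. The other derivatives vanish. The check therefore adds
$$\frac{1+ih^2}{\sigma_i^2h(1-h)}=(1+o_d(1))\frac d{\rho\sigma_i}\tag{B.3}$$
to $\sum_jI_j$, uniformly in $i$.

For $0\le i<d$, let $N_i$ be the expected number of checks made after exactly $i$ rejections in the same pool. Each check counted by $N_{i+1}$ follows its own rejection at stage $i$. For fixed $d$, as $\Delta\to0$, this gives
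$$N_{i+1}\le(1+o(1))\,N_i\,\sigma_{i+1}/\sigma_i$$
uniformly on $U_\Delta$. Thus $N_i/\sigma_i$ is within a factor $1+o(1)$ of a nonincreasing sequence. The sequence $\sigma_i$ is decreasing, and its average is at least $1-\rho/2>1/2$. For small $\Delta$, Chebyshev's sum inequality gives
$$T\ge\sum_i\frac{N_i}{\sigma_i}\,\sigma_i\ge\frac12\sum_i\frac{N_i}{\sigma_i}.$$
Together with (B.3), this verifies assumption 2 with $F=(2+o_d(1))/\rho$.

**3. One check per pool.** In the same model, only $i=0$ now occurs. Since $\sigma_0=1$, (B.3) gives $F=(1+o_d(1))/\rho$.

**4. The limits.** For fixed $R$, we have $\log d/\log\log L\to1$ as $L\to\infty$. Insert each value of $F$ into (B.2), divide by $\log\log L$, and let $L\to\infty$. Then let $\rho\to1$ and $R\to\infty$, so that $p\to1-\delta$ and $\Delta/\varepsilon\to1$. The resulting lower bounds are $(1-\delta)/2$ for keys, $1-\delta$ for checks, and $2(1-\delta)$ for one check per pool. With Appendix B.1, this proves Theorem 7. □
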